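\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\he}{\mathrm{He}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rG}{\mathrm{G}}
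\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1\;}}

\title{A Dichotomy for Robustly Learning Additive Multi-Index Models\\
via Anisotropic Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic learning, under the Gaussian distribution, of sums of an unbounded number of low-dimensional components. The hidden subspaces are incoherent, and the links are unknown members of a family $\cG$. We determine exactly which families can be learned to within a constant factor by efficient Statistical Query (SQ) algorithms. The answer depends on one property of data augmentation: whether shrinking the injected noise by a fixed factor always halves the error that the noise causes. If it does, there is a polynomial-time approximation scheme, with error $(1+\alpha)\opt+\eps$ at every width. If it does not, no efficient SQ algorithm attains any constant factor. The property holds for each Lipschitz link, each finite-valued link of finite Gaussian surface area, and each monotone activation with a finite $(2+\zeta)$-moment. It fails for the family of arbitrarily biased ReLUs and for the family of all monotone Lipschitz activations, although both are robustly learnable at width one.
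\end{abstract}

\section{Introduction}

An additive multi-index model, or \emph{network} for short, is a function
\[
f(x)=\sum_{i=1}^k c_i\, g_i(W_i^\top x),\qquad x\in\R^d,
\]
where $c_i\in\R$, each $W_i\in\R^{d\times K}$ has orthonormal columns, and each $g_i:\R^K\to\R$ is a link function. The rank $K$ is a constant, while the width $k$ may grow with $d$ and may exceed it. For $K=k=1$ this is a Generalized Linear Model (GLM), and for $K=1$ it is a network with one hidden layer. Larger $K$ covers layers of gated or maxout units, ensembles of small deep networks, and forests of oblique decision trees.

Adversarial label noise is now well understood for a single component. Zarifis, Wang, Diakonikolas and Diakonikolas \cite{ZWDD25} obtained error $O(\opt)+\eps$ for every monotone GLM with a bounded $(2+\zeta)$-moment, by injecting Gaussian noise into the inputs and gradually reducing it. Later work treated unknown monotone activations \cite{WZDD25} and ReLU networks of fixed size \cite{LWY27}. The analysis of \cite{ZWDD25} has a second part that received less attention. For a general activation, their error bound contains an additional Hermite tail, and monotonicity is what lets them bound this tail by the signal in the augmented gradient. We show that an inequality of this kind marks the exact boundary of robust learnability once the width is unbounded.

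Wide networks with arbitrary weights are hard even without noise \cite{DKKZ20}, so some separation is needed. We call a network \emph{$m$-incoherent} if
\begin{equation}\label{eq:incoherent}
\sum_{j\neq i}\|W_i^\top W_j\|_{\op}^m\le 1/2\qquad\text{for all } i .
\end{equation}
Orthogonal subspaces satisfy this with $m=1$. It holds with constant $m$ when $[W_1,\dots,W_k]$ has full column rank and constant condition number. It also holds with constant $m$ for $\poly(d)$ subspaces with pairwise overlaps $d^{-\Omega(1)}$, such as random ones. For a family $\cG$ of square-integrable links on $\R^K$, let $\cF_m(\cG)$ be the class of $m$-incoherent networks of any width, with links in $\cG$ and arbitrary real coefficients. Write $\cL(h)=\E[(h(x)-y)^2]$.

\begin{problem}[Robustly Learning Wide Networks]\label{prob:main}
Let $\cD$ be a distribution of $(x,y)\in\R^d\times\R$, $d\ge2$, with $x\sim\cN(0,I)$ and with labels scaled so that $\E[y^4]\le1$. Given $\eps\in(0,1)$ and access to $\cD$, a \emph{$C$-approximate learner} for $\cF_m(\cG)$ outputs, with probability at least $2/3$, a function $\hat f$ with $\cL(\hat f)\le C\,\opt+\eps$, where $\opt=\inf_{f\in\cF_m(\cG)}\cL(f)$.
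\end{problem}

The ratio $C$ is not allowed to depend on the width. We ask:
\begin{center}
\emph{Which families of links admit an efficient constant-factor learner at every width,\\ and how small can the factor be?}
\end{center}

The answer involves data augmentation with a matrix-valued noise level. For $0\preceq\Sigma\preceq I$, let $\tilde x=(I-\Sigma)x+(2\Sigma-\Sigma^2)^{1/2}z$, where $z$ is an independent standard Gaussian vector. The error that this augmentation causes in a function $h$ is its noise sensitivity
\[
\NS_h(\Sigma)=\tfrac12\,\E\,|h(x)-h(\tilde x)|^2 .
\]
The augmentation of \cite{ZWDD25} is the case $\Sigma=(1-\rho)I$. Let $\rP_{\ge n}$ be the projection onto Hermite degrees at least $n$.

\begin{definition}[Annealable Families]\label{def:anneal}
A family $\cG$ is \emph{annealable} if for every $n\ge1$ there is $\theta\in(0,1)$ such that
\[
\NS_{\rP_{\ge n}g}(\theta\Sigma)\le\tfrac12\,\NS_{\rP_{\ge n}g}(\Sigma)
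\qquad\text{for all } g\in\cG \text{ and all } 0\preceq\Sigma\preceq I_K .
\]
\end{definition}

The low degrees are removed because they can cancel between components.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\cG$ be any family of square-integrable links on $\R^K$.
\begin{enumerate}
\item Suppose that $\cG$ is annealable. For every $m$ there are a constant $c$ and an SQ algorithm with the following guarantee. Given $\alpha,\eps\in(0,1)$, it uses at most $d^{(2/\alpha)^c}\eps^{-c}$ samples and time, and with probability at least $2/3$ it outputs $\hat f$ with
\begin{equation}\label{eq:guarantee}
\|\hat f-\mu\|^2\le(1+\alpha)\inf_{f\in\cF_m(\cG)}\|f-\mu\|^2+\eps,\qquad\text{where }\mu(x)=\E[y\mid x].
\end{equation}
In particular, $\cL(\hat f)\le(1+\alpha)\opt+\eps$.
\item Suppose that $\cG$ is not annealable. Then there is an $m$ with the following property. For all $C,c\ge1$ there is $\eps>0$ such that, for all large $d$, no SQ algorithm making $d^c$ queries of tolerance $d^{-c}$ is a $C$-approximate learner for $\cF_m(\cG)$. The hard instances have $|y|\le1$ and width independent of $d$. If Definition~\ref{def:anneal} fails for $n=1$, their subspaces are orthogonal.
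\end{enumerate}
\end{theorem}

Thus, in the SQ model, constant-factor learners for all $m$ exist if and only if approximation schemes do. Part 1 needs no bounds on the coefficients $c_i$, and the noise may be large enough to erase many components. Since $\cL(h)=\cL(\mu)+\|h-\mu\|^2$, the factor $1+\alpha$ multiplies only the misspecification. Mean-zero label noise costs nothing, as with GLMtron \cite{KKSK11}.

Section~\ref{sec:examples} locates natural families on the two sides. Each Lipschitz link is annealable, which includes each fixed ReLU network of any depth. So is each finite-valued link of finite Gaussian surface area, and so are compact nondegenerate families of either kind. Each monotone activation with a finite $(2+\zeta)$-moment, the class of \cite{ZWDD25}, is annealable, but some square-integrable monotone activation is not. The family of arbitrarily biased ReLUs is not annealable, and neither is the family of all monotone $1$-Lipschitz activations. Hence the guarantees of \cite{GV25} and \cite{WZDD25} for these two families cannot be extended to wide networks by SQ algorithms.

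\head{Comparison to Prior Work}
The known robust learners for general multi-index models are efficient only when the total rank $kK$ is small. This is so for the algorithm of \cite{DIKZ25}, whose cost is exponential in the rank and in $1/\eps$, and for the approximation schemes of \cite{DIKM26,LWY27}. The work \cite{DIKZ25} also gives a qualitative SQ characterization for one finite-valued component, by a moment condition quantified over all corruptions of the labels. Our criterion is an explicit inequality for the links. For unbounded width and $K=1$, tensor and gradient methods \cite{JSA15,ATV21,OSSW24} recover well-conditioned networks, but give no constant-factor agnostic guarantee. Positive sums of ReLUs can be learned without separation \cite{DDWZ26,Zhe26}. For these networks, without biases, Zheng \cite{Zhe26} proves a bound of the form \eqref{eq:guarantee} with factor $\tilde O(k^3)$.

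\head{Remark}
Our learner is improper. It needs to know only $K$, $m$ and the constant $\theta$ for $n=6m$. Its exponent depends on these, so it does not subsume the proper single-neuron learners above, whose exponents are universal. The exponent of $d$ must grow as $\alpha\to0$ already for one ReLU \cite{DKPZ21}. We count real arithmetic operations, including Gaussian sampling and symmetric eigendecompositions.

\head{Organization}
Section~\ref{sec:structure} develops the structural results on anisotropic augmentation. Sections~\ref{sec:algorithm} and~\ref{sec:lower} prove the two parts of Theorem~\ref{thm:main}. Section~\ref{sec:examples} treats examples.

\subsection{Technical Overview}

\head{Anisotropic Data Augmentation}
The algorithm keeps no estimate of the weights. It learns the noise matrix $\Sigma$ instead. Starting from $\Sigma=I$, it repeatedly halves the noise in one direction. After logarithmically many steps, the functions of bounded frequency with respect to $\Sigma$ still form a space of polynomial dimension, although they may have very high degree. For an annealable link, the part of the gradient that lies in this space has squared norm comparable to $\NS(\Sigma)$. This is the analogue of the signal $\sin\varphi\,\|\mathrm T_{\cos\varphi}\sigma'\|$ in \cite{ZWDD25}.

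\head{Separating the Components}
The signal of one component may be polynomially weaker than that of the others. We apply normalized derivatives to make the target tensor-valued, so that different components take values in well-conditioned subspaces. By a Bessel inequality, the misspecification then splits into one budget per component, valid for all $\Sigma$ at once. We cannot project onto the subspace of a component, as it is unknown. We remove the large singular directions of the observed tensor instead, and restrict what remains to an \emph{anchor} subspace of constant dimension.

\head{Search and Regression}
If the anchor sees the signal, we find a useful direction with constant probability. Otherwise we can improve the anchor with inverse-polynomial probability, and this is needed only $O(1)$ times. So a random run drives the noise sensitivity of a given component down to its budget with inverse-polynomial probability. One linear regression over the spaces found in all runs then gives the factor $1+\alpha$.

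Several ingredients come from earlier work. Directions are read from a matrix of low-degree influences, as in \cite{DIKZ25}. Guessing along a path of logarithmic length appears in \cite{WZDD25}, and with a determinant as potential in \cite{LWY27}. The anchor step adapts the random contractions and spectral truncation of \cite{MSS16,SS17}. Combining localization with polynomial regression goes back to \cite{Dan15}.

\head{Hardness from Width}
If $\cG$ is not annealable, then at some noise level almost all the remaining variance of a link has high degree in the unknown directions. For one neuron, a learner can often get around this by transforming the labels, as in the initialization of \cite{ZWDD25}. We show that summing many independent copies defeats every such transformation.

\subsection{Preliminaries}

Vectors and tensors carry the Euclidean (Frobenius) norm. Functions may be tensor-valued, and $\|h\|^2=\E|h(x)|^2$ for $x\sim\cN(0,I)$. Operators on functions act entrywise. We write $\he_a$, $a\in\mathbb N^d$, for the orthonormal Hermite basis and $\hat h(a)$ for the coefficients of $h$. Recall that $\partial_l\he_a=\sqrt{a_l}\,\he_{a-e_l}$. The degree projections $\rP_{\ge n},\rP_{<n},\dots$ commute with $g\mapsto g(W^\top\cdot)$ when $W^\top W=I$.

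The correspondence $\he_n(w\cdot x)\leftrightarrow w^{\otimes n}$, for unit $w$, identifies the degree-$n$ part of $h$ isometrically with a symmetric tensor $h_{[n]}$. If $x,x'$ are jointly Gaussian standard vectors with $\E[xx'^\top]=R$, then Mehler's formula (see \cite[Chapter 11]{OD14}) reads
\begin{equation}\label{eq:mehler}
\E[h(x)h'(x')]=\sum_{n\ge0}\langle h_{[n]},R^{\otimes n}h'_{[n]}\rangle .
\end{equation}

A statistical query of tolerance $t$ is a function $\phi(x,y)\in[-1,1]$, answered by any number within $t$ of $\E_{\cD}[\phi]$. It can be simulated with $\tilde O(t^{-2})$ samples.

\begin{fact}[{\cite[Theorem 4.1.1]{Tro15}}]\label{fact:series}
Let $M_l$ be $N\times N$ matrices with $\sum_lM_lM_l^\top\preceq\lambda^2I$ and $\sum_lM_l^\top M_l\preceq\lambda^2I$. For independent standard Gaussians $\gamma_l$, we have $\E\|\sum_l\gamma_lM_l\|_{\op}\le\lambda\sqrt{2\ln(2N)}$.
\end{fact}

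\section{Anisotropic Augmentation and Its Effect on the Hermite Spectrum}\label{sec:structure}

\subsection{The Low-Frequency Space}

Given $0\preceq\Sigma\preceq I$, we take Hermite polynomials in an eigenbasis of $\Sigma$, with eigenvalues $s_1,\dots,s_d$. The \emph{frequency} of $\he_a$ is $\omega_a=\sum_la_ls_l$. Let
\[
\cV(\Sigma,r)=\mathrm{span}\{\he_a:\omega_a\le r\},
\]
and let $\rP_{\Sigma,r}$ be the orthogonal projection onto its closure. This space contains all polynomials of degree at most $r$.

\begin{lemma}\label{lem:ns}
The following hold for scalar or tensor-valued $h$.
\begin{enumerate}
\item[(a)] $\NS_h(\Sigma)$ is nondecreasing in $\Sigma$ and additive over Hermite degrees. Its square root is a seminorm in $h$, bounded by $\|h\|$.
\item[(b)] If $h=g(W^\top\cdot)$ with $W^\top W=I$, then $\NS_h(\Sigma)=\NS_g(W^\top\Sigma W)$.
\item[(c)] $\frac12\sum_a\min(1,\omega_a)|\hat h(a)|^2\le\NS_h(\Sigma)\le\sum_a\min(1,\omega_a)|\hat h(a)|^2$.
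\item[(d)] For $r\ge1$, $\|h-\rP_{\Sigma,r}h\|^2\le2\,\NS_h(\Sigma/r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mehler},
\begin{equation}\label{eq:ns}
\NS_h(\Sigma)=\sum_n\big\langle h_{[n]},\big(I-(I-\Sigma)^{\otimes n}\big)h_{[n]}\big\rangle
=\sum_a\Big(1-\prod_l(1-s_l)^{a_l}\Big)|\hat h(a)|^2 .
\end{equation}
Tensor powers preserve the order on positive semidefinite matrices, which gives (a). The pair $(W^\top x,W^\top\tilde x)$ has cross-covariance $I-W^\top\Sigma W$, which gives (b). The weight of $a$ in \eqref{eq:ns} lies between $1-e^{-\omega_a}$ and $\min(1,\omega_a)$, which gives (c). Applying (c) to $\Sigma/r$ gives (d).
\end{proof}

Call $\Sigma$ \emph{$T$-admissible} if $0\prec\Sigma\preceq I$, $\mathrm{rank}(I-\Sigma)\le T$ and $\det\Sigma\ge2^{-T}$.

\begin{lemma}\label{lem:estimate}
If $\Sigma$ is $T$-admissible, then $\dim\cV(\Sigma,r)\le(e(d+1))^r4^T$. Let $\cV$ be a sum of such spaces whose dimensions add up to $N$. The projection of $\mu$ onto $\cV$ can be computed to error $\delta$ in time $\poly(d,N,1/\delta)$, using at most $N$ queries of tolerance $\poly(\delta/N)$.
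\end{lemma}

\begin{proof}
On the coordinates with $s_l=1$, there are at most $(d+1)^r$ choices of $a$. On the at most $T$ other coordinates, the number of choices is at most
\[
\sum_ae^{r-\omega_a}=e^r\prod_l(1-e^{-s_l})^{-1}\le e^r\prod_l(2/s_l)\le e^r4^T .
\]
For orthogonal matrices $O,O'$, the Hermite generating function shows that $\E[\he_a(O^\top x)\he_{a'}(O'^\top x)]$ is $\sqrt{a'!/a!}$ times the coefficient of $t^{a'}$ in $(O^\top O't)^a$. Our index sets are closed downward. So $|a|\le N$, at most $N$ monomials divide $t^{a'}$, and this coefficient can be computed by multiplying in one linear factor at a time. We thus obtain the Gram matrix of the spanning set, and from it an orthonormal basis of $\cV$.

For a basis element $\phi$, H\"older's inequality gives $\E|y\phi|^{4/3}\le(\E y^4)^{1/3}(\E\phi^2)^{2/3}\le1$. Clipping $y\phi$ at level $L$ therefore changes its mean by at most $L^{-1/3}$. With $L=(2\sqrt N/\delta)^3$, one query estimates $\E[y\phi]=\langle\mu,\phi\rangle$ to within $\delta/\sqrt N$.
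\end{proof}

\subsection{The Augmented Gradient of a Single Component}

In the rest of this section and in Section~\ref{sec:algorithm}, $\cG$ is annealable, $m$ is fixed, and $\theta$ is the constant of Definition~\ref{def:anneal} for $n=6m$. Constants in $O(\cdot)$ depend only on $K,m,\theta$. Set
\[
r=\theta^{-3},\qquad\kappa=\sqrt{2(r+1)},\qquad D=K^m,\qquad\eta=1/(100D).
\]
Fix a network $f\in\cF_m(\cG)$ with $\|f-\mu\|\le1$, so that $\|f\|\le2$. Define
\[
h_i=c_i\,(\rP_{\ge6m}g_i)(W_i^\top\cdot),\qquad\psi_i(\Sigma)=\sqrt{\NS_{h_i}(\Sigma)} .
\]
By Lemma~\ref{lem:ns}(b), for all $0\preceq\Sigma\preceq I_d$ and all integers $j\ge0$,
\begin{equation}\label{eq:decay}
\NS_{h_i}(\theta^j\Sigma)\le2^{-j}\psi_i(\Sigma)^2 .
\end{equation}

Let $\rR_p$ be the operator that acts on the degree-$n$ part of a function as $\sqrt{(n-p)!/n!}\;\nabla^p$ for $n\ge p$, and as zero for $n<p$. This is an iterated Gaussian Riesz transform. For $\Sigma\succ0$, define
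\[
\rG_\Sigma=\rP_{\Sigma,r}\,\Sigma^{1/2}\nabla,\qquad\cB_\Sigma=\rG_\Sigma\,\rR_{3m}\,\rP_{\ge6m} .
\]
A derivative lowers frequencies by at most $1$. So both operators depend on finitely many Hermite coefficients, and $\cB_\Sigma=\cB_\Sigma\rP_{\Sigma,r+3m+1}$.

Let $X=(\R^d)^{\otimes m}$, and let $X_i=\mathrm{range}(W_i)^{\otimes m}$, a subspace of dimension $D$. We view $\cB_\Sigma h$ as a tensor with five slots,
\[
\cB_\Sigma h\in X\otimes X\otimes X\otimes\R^d\otimes\cV(\Sigma,r).
\]
It is symmetric in the first three slots. For a matrix $Q$, we write $Q^{(s)}$ for its action on slot $s$.

\begin{proposition}[Main Structural Result]\label{prop:structure}
Let $\delta\in(0,1/2)$. There are linear maps $Q_i:X\to X$ and numbers $\nu_i\ge0$ and $\tau\in[\delta^{O(1)},1]$ with the following properties. Each $Q_i$ has range $X_i$, is the identity on $X_i$, and satisfies $\|Q_i\|_{\op}\le\sqrt2$. Also, $\sum_i\nu_i^2\le2\|f-\mu\|^2$.

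Take any $0\prec\Sigma\preceq I$ and any $\hat\mu$ with $\|\hat\mu-\rP_{\Sigma,r+3m+1}\mu\|\le\delta$. Put $B=\cB_\Sigma\hat\mu$ and $B_i=\cB_\Sigma h_i$. Then:
\begin{enumerate}
\item The first three slots of $B_i$ lie in $X_i$, and $\psi_i(\Sigma)/2\le\|B_i\|\le\kappa\,\psi_i(\Sigma)$.
\item $\|Q_i^{(s)}B-B_i\|\le\kappa(\nu_i+\delta)$ for $s=1,2,3$.
\item $\|(I-\Pi)^{(4)}B_i\|\le\kappa\delta$, where $\Pi$ projects onto the left singular vectors of $\Sigma^{1/2}W_i$ with singular value at least $\sqrt\tau$.
\end{enumerate}
\end{proposition}

The proof uses two lemmas.

\begin{lemma}\label{lem:riesz}
We have $\rR_p^*\rR_p=\rP_{\ge p}$ and $\NS_{\rR_ph}\le\NS_h$. If $h=\rP_{\ge2p}h$, then also $\NS_{\rR_ph}\ge\frac12\NS_h$.
\end{lemma}

\begin{proof}
Checking on $\he_n(w\cdot x)$ shows that the degree-$(n-p)$ tensor of $\rR_ph$ is $h_{[n]}$, with its first $p$ indices regarded as the output. This proves the first claim. Let $R=I-\Sigma$ and
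\[
q_j=\big\langle h_{[n]},\big(I-R^{\otimes j}\otimes I^{\otimes(n-j)}\big)h_{[n]}\big\rangle .
\]
By symmetry, it does not matter on which $j$ indices $R$ acts. The tensor $h_{[n]}$ contributes $q_n$ to $\NS_h$ and $q_{n-p}$ to $\NS_{\rR_ph}$. The sequence $q_j$ is nondecreasing. Since $1-uv\le(1-u)+(1-v)$ on $[0,1]^2$, we have $q_n\le q_p+q_{n-p}$. This is at most $2q_{n-p}$ when $n\ge2p$.
\end{proof}

\begin{lemma}\label{lem:dual}
For $z_i\in X_i$ we have $\frac12\sum_i\|z_i\|^2\le\|\sum_iz_i\|^2\le\frac32\sum_i\|z_i\|^2$. There are linear maps $Q_i$ from $X$ onto $X_i$, equal to the identity on $X_i$ and to zero on $X_j$ for $j\ne i$, with $\sum_i\|Q_iz\|^2\le2\|z\|^2$ for all $z\in X$. Moreover, $k\le d^m$ and $\|h_i\|\le3$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:incoherent} and $|\langle z_i,z_j\rangle|\le\|W_i^\top W_j\|_{\op}^m\|z_i\|\|z_j\|$. Let the $Q_i$ be the components of the pseudoinverse of the map $(z_i)_i\mapsto\sum_iz_i$. The $X_i$ are linearly independent, so $k\le d^m$. Finally, $\rR_mh_i$ takes values in $X_i$, so $\sum_i\|h_i\|^2=\sum_i\|\rR_mh_i\|^2\le2\|\rR_m\sum_ih_i\|^2\le2\|f\|^2\le8$.
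\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
For any function $u$,
\[
\|\rG_\Sigma u\|^2=\sum_a|\hat u(a)|^2\sum_la_ls_l\,\mathbf 1\{\omega_a-s_l\le r\}.
\]
The inner sum is at most $\omega_a$, equals $\omega_a$ when $\omega_a\le r$, and vanishes when $\omega_a>r+1$. Hence $\rG_\Sigma$ and $\cB_\Sigma$ have norm at most $\sqrt{r+1}=\kappa/\sqrt2$. By Lemma~\ref{lem:ns}(c) and (d),
\[
\NS_u(\Sigma)-2\,\NS_u(\Sigma/r)\le\|\rG_\Sigma u\|^2\le\kappa^2\,\NS_u(\Sigma).
\]
Take $u=\rR_{3m}h_i$, which has values in $X_i^{\otimes3}$. By Lemma~\ref{lem:riesz} and \eqref{eq:decay}, the left side is at least $(\frac12-\frac14)\psi_i(\Sigma)^2$ and the right side is at most $\kappa^2\psi_i(\Sigma)^2$. This proves item 1.

Take $Q_i$ from Lemma~\ref{lem:dual} and define
\[
\nu_i=\|Q_i^{(1)}\rR_{3m}\rP_{\ge6m}(\mu-f)\| .
\]
These numbers do not depend on $\Sigma$, and $\sum_i\nu_i^2\le2\|f-\mu\|^2$. We have
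\[
B=\sum_jB_j+\cB_\Sigma(\mu-f)+\cB_\Sigma(\hat\mu-\rP_{\Sigma,r+3m+1}\mu).
\]
Apply $Q_i^{(1)}$, which commutes with $\rG_\Sigma$. The first term becomes $B_i$, and the other two have norms at most $\kappa\nu_i$ and $\kappa\delta$. This proves item 2 for $s=1$, and symmetry gives $s=2,3$.

For item 3, let $j$ be the least integer with $2^j\ge72/\delta^2$. Set $N=\theta^{-j}$ and $\tau=\delta^2/(36N)$. Lemma~\ref{lem:ns}(d) and \eqref{eq:decay}, at $\Sigma=I$, give $\|\rP_{>N}h_i\|^2\le18\cdot2^{-j}\le\delta^2/4$. So the degrees above $N$ contribute at most $\kappa\delta/2$ to $B_i$. The function $\nabla\rR_{3m}\rP_{\le N}h_i$ has norm at most $3\sqrt N$, and its gradient slot lies in $\mathrm{range}(W_i)$. Since $\|(I-\Pi)\Sigma^{1/2}W_i\|_{\op}\le\sqrt\tau$, the remaining degrees contribute at most $3\sqrt{N\tau}=\delta/2$ to $(I-\Pi)^{(4)}B_i$.
\end{proof}

\section{Learning Wide Networks via Anisotropic Augmentation}\label{sec:algorithm}

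Algorithm~\ref{alg:main} maintains a noise matrix $\Sigma$, an anchor subspace $A\subseteq X$ with orthogonal projector $P_A$, and a level $\lambda$. The \emph{$s$-th flattening} of a tensor is the matrix whose rows are indexed by slot $s$. For $\gamma\in Y=X\otimes\R^d\otimes\cV(\Sigma,r)$, we write $B[\gamma]$ for the symmetric matrix on $X$ obtained by contracting the last three slots of $B$ with $\gamma$.

\begin{algorithm}[h]
\caption{Learning with Anisotropic Augmentation}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\alpha,\eps$; access to $\cD$. Below, $C_1,C_2$ are large constants depending on $K,m,\theta$.
\STATE $\delta\gets\eps/(20d^{m/2})$; $T\gets\lceil C_1\ln(1/\delta)\rceil$; $\mathcal S\gets\{I\}$.
\STATE $r_*\gets\theta^{-j_*}$, where $j_*$ is the least integer with $2^{j_*}\ge12(64\kappa/(\eta\alpha))^2$.
\FOR{$\lceil\delta^{-C_2}\rceil$ runs}
\STATE $\Sigma\gets I$; $A\gets\{0\}$; $\lambda\gets3\kappa/\eta$.
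\FOR{$T$ rounds}
\STATE Compute $\hat\mu$ within $\delta$ of $\rP_{\Sigma,r+3m+1}\mu$, and set $B\gets\cB_\Sigma\hat\mu$.
\STATE Let $I-F$ project onto the left singular vectors of the first flattening of $B$ with singular value greater than $\lambda$.
\STATE Perform one of the following three moves, chosen uniformly at random.
\STATE \quad {\bf Halve:} $\lambda\gets\lambda/2$.
\STATE \quad {\bf Anchor:} Draw a standard Gaussian $\gamma\in Y$ and set $M\gets(I-P_A)F\,B[\gamma]\,F$. If $M\ne0$, add a top left singular vector $u$ of $M$ to $A$.
\STATE \quad {\bf Refine:} Let $H$ be the fourth flattening of $(P_AF)^{(1)}B$. If $H\neq0$, draw $v$ from an orthonormal eigenbasis of $HH^\top$, with probability proportional to its eigenvalue. Set $\Sigma\gets\Sigma^{1/2}(I-\frac12vv^\top)\Sigma^{1/2}$ and add $\Sigma$ to $\mathcal S$.
\ENDFOR
\ENDFOR
\STATE {\bf Return:} $\hat f$ within $\delta$ of the projection of $\mu$ onto $\cV_*=\sum_{\Sigma\in\mathcal S}\cV(\Sigma,r_*+6m)$.
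\end{algorithmic}
\end{algorithm}

We say that $\Sigma$ \emph{resolves} component $i$ if
\begin{equation}\label{eq:resolve}
\psi_i(\Sigma)\le(8\kappa/\eta)(\nu_i+\delta).
\end{equation}

\begin{proposition}\label{prop:run}
For each $i$, and whatever estimates of accuracy $\delta$ are used, one run visits a matrix that resolves component $i$ with probability at least $\delta^{O(1)}$.
\end{proposition}

We first deduce the algorithmic half of the dichotomy.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
A Refine move subtracts a positive semidefinite matrix of rank one from $\Sigma$ and halves its determinant. So all matrices in $\mathcal S$ are $T$-admissible. Since $4^T=\delta^{-O(1)}$ and $r_*=(2/\alpha)^{O(1)}$, the complexity bound follows from Lemma~\ref{lem:estimate}. When samples are used, we take enough for all estimates to be accurate with probability $9/10$.

The zero function is a network and $\|\mu\|\le1$. So we can choose $f$ such that $\Delta=\|f-\mu\|$ is at most $1$ and $\Delta^2$ is within $\eps/4$ of the infimum in \eqref{eq:guarantee}. By Proposition~\ref{prop:run} and $k\le d^m$, with probability $9/10$ every component $i$ is resolved by some $\Sigma_i\in\mathcal S$. Define
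\[
\tilde f=\rP_{<6m}f+\sum_i\rR_m^*\,\rP_{\Sigma_i,r_*}\,\rR_mh_i .
\]
As $\rR_m$ lowers frequencies by at most $m$, the $i$-th summand lies in $\cV(\Sigma_i,r_*+m)$. Hence $\tilde f\in\cV_*$. Moreover,
\[
f-\tilde f=\rR_m^*\sum_i(I-\rP_{\Sigma_i,r_*})\rR_mh_i ,
\]
and the $i$-th term of this sum takes values in $X_i$. The errors of different components therefore cannot align. By Lemma~\ref{lem:dual}, Lemma~\ref{lem:ns}(d), Lemma~\ref{lem:riesz} and \eqref{eq:decay},
\[
\|f-\tilde f\|^2\le\frac32\sum_i\|(I-\rP_{\Sigma_i,r_*})\rR_mh_i\|^2\le3\cdot2^{-j_*}\sum_i\psi_i(\Sigma_i)^2 .
\]
By \eqref{eq:resolve} and $\sum_i\nu_i^2\le2\Delta^2$, this is at most
\[
12\cdot2^{-j_*}(8\kappa/\eta)^2(\Delta^2+k\delta^2)\le(\alpha/8)^2(\Delta^2+k\delta^2).
\]
Thus $\|\hat f-\mu\|\le\|\tilde f-\mu\|+\delta\le(1+\alpha/8)\Delta+\eps/10$. Squaring gives $\|\hat f-\mu\|^2\le(1+\alpha)\Delta^2+\eps/2$, which implies \eqref{eq:guarantee}.
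\end{proof}

\subsection{Analysis of the Anchor and Refine Moves}

Fix $i$ and a round, and write $Q=Q_i$, $W=W_i$ and $b=\|B_i\|$. Throughout this subsection, we assume that $\Sigma$ does not resolve component $i$ and that
\begin{equation}\label{eq:window}
\kappa\psi_i(\Sigma)/\eta\le\lambda<2\kappa\psi_i(\Sigma)/\eta .
\end{equation}
Proposition~\ref{prop:structure} then gives $b>0$ and, for $s=1,2,3$,
\begin{equation}\label{eq:small}
b/\eta\le\lambda\le4\kappa b/\eta,\qquad\|Q^{(s)}B-B_i\|\le\eta b/4,\qquad\|(I-\Pi)^{(4)}B_i\|\le\eta b/4 .
\end{equation}
Let $\bar B$ be the first flattening of $B$. By the choice of $F$, we have $\bar B\bar B^\top\succeq\lambda^2(I-F)$. Hence $\lambda\|Q(I-F)\|_{\op}\le\|Q\bar B\|\le2b$, and so
\begin{equation}\label{eq:filter}
\|F\bar B\|_{\op}\le\lambda,\qquad\|Q(I-F)\|_{\op}\le2\eta .
\end{equation}
In words, $F$ removes everything much stronger than component $i$, and it hardly changes what $Q$ sees.

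\begin{lemma}[Anchor]\label{lem:anchor}
If $\|(P_AF)^{(1)}B_i\|\le\eta b$, then with probability at least $d^{-O(1)}$ the Anchor move adds a unit vector $u\perp A$ with $\|Qu\|\ge1/2$.
\end{lemma}

\begin{proof}
Let $F'=(I-P_A)F$. The first two slots of $B_i$ lie in $X_i$. So, in an orthonormal basis of $X_i$, one of the $D^2$ entries of $B_i[\cdot]$ is a linear functional of norm at least $b/D$. Hence there is a unit $\gamma_0\in X_i\otimes\R^d\otimes\cV(\Sigma,r)$ such that $Z=B_i[\gamma_0]$ has
\[
\beta:=\|Z\|_{\op}\ge b/D=100\,\eta b .
\]
Note that $QZ=Z=ZQ^\top$. Let $\gamma_1$ be obtained from $\gamma_0$ by applying $Q^\top$ to its factor $X$. Then $\langle\gamma_1,\gamma_0\rangle=1$ and $\|\gamma_1\|\le\sqrt2$. Also, $B[\gamma_1]=(Q^{(3)}B)[\gamma_0]$ is within $\eta b/4$ of $Z$.

Write $\gamma=t\gamma_1+\gamma'$ with $\gamma'\perp\gamma_1$. Then $t$ is a centered Gaussian of variance at least $1/2$, independent of $\gamma'$. For an orthonormal basis $(e_l)$ of $Y$ we have $\sum_lB[e_l]^2=\bar B\bar B^\top$. So by \eqref{eq:filter}, the matrices $F'B[e_l]F$ satisfy the hypotheses of Fact~\ref{fact:series}. By Jensen's inequality,
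\[
\E\|F'B[\gamma']F\|_{\op}\le\E\|M\|_{\op}\le\Lambda:=\lambda\sqrt{2\ln(2d^m)} .
\]
Thus $\|F'B[\gamma']F\|_{\op}\le2\Lambda$ with probability at least $1/2$. Independently, $t\ge40\Lambda/\beta$ with probability $d^{-O(1)}$, because $\lambda/\beta\le4\kappa D/\eta=O(1)$. Assume that both events hold, and put $\bar M=M/t$. Then
\begin{equation}\label{eq:close}
\|\bar M-F'ZF\|_{\op}\le\eta b/4+\beta/20\le0.06\beta .
\end{equation}

We have $QF'Z=Z-Q(I-F)Z-QP_AFZ$. By \eqref{eq:filter} and the hypothesis, $\|QF'Z-Z\|_{\op}\le2\eta\beta+\sqrt2\eta b\le0.04\beta$. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:close2}
\|Q\bar M-ZF\|_{\op}\le0.13\beta .
\end{equation}
Next, $\sqrt2\|ZF\|_{\op}\ge\|ZFQ^\top\|_{\op}\ge(1-2\eta)\beta$, so $\|ZF\|_{\op}\ge0.69\beta$. By \eqref{eq:close2}, $\|\bar M\|_{\op}\ge0.56\beta/\sqrt2\ge0.39\beta$.

Let $u,u'$ be top left and right singular vectors of $\bar M$. The vector $u$ lies in the range of $I-P_A$. By \eqref{eq:close} and \eqref{eq:close2},
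\[
\|\bar M\|_{\op}=\|\bar Mu'\|\le\|ZFu'\|+0.06\beta\le\|Q\bar Mu'\|+0.19\beta=\|\bar M\|_{\op}\|Qu\|+0.19\beta .
\]
Hence $\|Qu\|\ge1-0.19/0.39\ge1/2$.
\end{proof}

\begin{lemma}[Refine]\label{lem:refine}
Let $c_0=\eta^4/(1024D\kappa^2)$. If $\|(P_AF)^{(1)}B_i\|>\eta b$ and $\dim A\le8D$, then with probability at least $c_0/2$ the Refine move multiplies $\det(W^\top\Sigma W+\tau I)$ by at most $1-c_0/8$.
\end{lemma}

\begin{proof}
The matrix $P_AF\bar B$ has rank at most $8D$ and operator norm at most $\lambda$. Hence $\|H\|^2\le8D\lambda^2\le128D\kappa^2b^2/\eta^2$. Maps that act on different slots commute, so \eqref{eq:small} gives
\[
\sqrt2\,\|\Pi H\|\ge\|\Pi^{(4)}(P_AF)^{(1)}Q^{(2)}B\|\ge\|(P_AF)^{(1)}B_i\|-\eta b/4-\eta b/4\ge\eta b/2 .
\]
Therefore $\E\|\Pi v\|^2=\|\Pi H\|^2/\|H\|^2\ge c_0$. It follows that $\|\Pi v\|^2\ge c_0/2$ with probability at least $c_0/2$.

Let $E=\Sigma^{1/2}W$. The move replaces $W^\top\Sigma W=E^\top E$ by $E^\top E-\frac12E^\top vv^\top E$. This multiplies the determinant by
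\[
1-\tfrac12v^\top E(E^\top E+\tau I)^{-1}E^\top v\le1-\tfrac14\|\Pi v\|^2 . \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:run}}

As long as $\Sigma$ does not resolve component $i$, we prescribe a move for each round. It is Halve if $\lambda\ge2\kappa\psi_i(\Sigma)/\eta$. Otherwise it is Anchor if $\|(P_AF)^{(1)}B_i\|\le\eta b$, and Refine if not. A round \emph{succeeds} if the prescribed move is drawn and, for Anchor or Refine, the event in the corresponding lemma occurs.

Consider a run in which all rounds so far have succeeded. Initially $\psi_i\le\|h_i\|\le3$, and $\psi_i$ never increases, by Lemma~\ref{lem:ns}(a). So $\lambda\ge\kappa\psi_i(\Sigma)/\eta$ throughout, and \eqref{eq:window} holds whenever Anchor or Refine is prescribed. We bound the number of moves of each type.
\begin{itemize}
\item While the component is unresolved, $\lambda\ge\delta$. So there are $O(\log(1/\delta))$ Halve moves.
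\item Each Anchor move increases $\|QP_A\|^2$ by at least $1/4$, and $\|QP_A\|^2\le\|Q\|^2\le2D$. So at most $8D$ Anchor moves are prescribed, and $\dim A\le8D$.
\item The quantity $\det(W^\top\Sigma W+\tau I)$ stays in $[\tau^K,2^K]$. So there are at most $(8K/c_0)\ln(2/\tau)=O(\log(1/\delta))$ Refine moves.
\end{itemize}
For large $C_1$, the component is therefore resolved after fewer than $T$ successful rounds. Conditionally on the past and on $\hat\mu$, a round succeeds with probability at least $d^{-O(1)}$ if Anchor is prescribed, and at least $c_0/6$ otherwise. The run thus resolves the component with probability at least $(c_0/6)^T(d^{-O(1)})^{8D}\ge\delta^{O(1)}$. \qed

\section{Annealability Is Necessary}\label{sec:lower}

In this section, Definition~\ref{def:anneal} fails for some fixed $n$. We consider functions of two independent standard Gaussian vectors $\xi$ and $z$. The learner will know the coordinates $\xi$, while $z$ will be hidden. Given an integer $L$, let $\Low$ be the projection onto Hermite polynomials whose degree in $z$ lies in $\{1,\dots,L\}$. It commutes with multiplication by bounded functions of $\xi$.

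\begin{proposition}[Moment-Matching Instance]\label{prop:instance}
There is an $m$ such that the following holds for all $L\ge m$ and $\gamma\in(0,1)$. There are a dimension $p$, a network $f\in\cF_m(\cG)$ on $\R^p\times\R^p$, a bounded function $\phi_0(\xi)$, and a random variable $Y$ with values in a finite set $\cY$, such that $y=\phi_0(\xi)+Y$ satisfies
\[
\E[(y-f(\xi,z))^2]\le9\gamma^2,\qquad\E[\mathrm{Var}(y\mid\xi)]\ge(1-\gamma)^2,
\]
and the functions $\tilde\pi_a=\pr[Y=a\mid\xi,z]$ satisfy $\Low\,\tilde\pi_a=0$ for all $a\in\cY$. If $n=1$, the subspaces of $f$ are orthogonal.
\end{proposition}

The lower bound follows by hiding $z$ in a random subspace, as in \cite{DKS17}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
Apply the proposition with $L\ge\max(m,8c)$ and $\gamma^2=1/(90C)$. Divide $y$ and $f$ by a bound $b$ on $|y|$, and set $\eps=1/(10b^2)$. All of these are fixed as $d\to\infty$.

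Write $x=(\xi,x')\in\R^p\times\R^{d-p}$. For $O\in\R^{(d-p)\times p}$ with orthonormal columns, let $\cD_O$ be the instance with $z=O^\top x'$. It has $C\,\opt+\eps\le1/(5b^2)$. Let $\cD_0$ be the distribution in which $(\xi,y)$ has the same law and $x'$ is an independent standard Gaussian. Under $\cD_0$, every predictor has loss at least $(1-\gamma)^2/b^2\ge3/(4b^2)$.

Put $u_{a,O}(x)=\tilde\pi_a(\xi,O^\top x')-\E[\tilde\pi_a\mid\xi]$. This function has norm at most $1$ and only degrees above $L$ in $x'$. By \eqref{eq:mehler}, $|\langle u_{a,O},u_{a,O'}\rangle|\le\|O^\top O'\|_{\op}^{L}$. For a query $\phi$, let $\phi_a(x)=\phi(x,(\phi_0(\xi)+a)/b)$. Then
\[
\E_{\cD_O}[\phi]-\E_{\cD_0}[\phi]=\sum_{a\in\cY}\langle\phi_a,u_{a,O}\rangle .
\]
Let $O,O'$ be independent and uniformly random. Each entry of $O^\top O'$ is distributed as a coordinate of a random unit vector. By Cauchy--Schwarz,
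\[
\E_O\langle\phi_a,u_{a,O}\rangle^2=\big\langle\phi_a\otimes\phi_a,\E_O[u_{a,O}\otimes u_{a,O}]\big\rangle
\le\big(\E\langle u_{a,O},u_{a,O'}\rangle^2\big)^{1/2}=O(d^{-L/2}).
\]
So the two expectations of $\phi$ differ by more than $d^{-c}$ with probability $O(d^{-2c})$ over $O$.

Let the oracle answer $\E_{\cD_0}[\phi]$ whenever this is allowed. Fix the randomness of the algorithm, and let $\hat f$ be its output when all answers come from $\cD_0$. Clip $\hat f$ to $[-1,1]$, which does not increase its loss, and treat $(\hat f(x)-y)^2/4$ as one more query. By a union bound, with probability $1-o(1)$ over $O$, the algorithm has the same output on $\cD_O$ and its loss there is at least $3/(4b^2)-o(1)$. Hence for some $O$ it succeeds with probability $o(1)$.
\end{proof}

\subsection{From a Plateau of the Noise Sensitivity to a Spectral Gap}

We first construct a small network whose dependence on $z$ is almost entirely of high degree. To cancel the degrees below $n$ we use equally spaced directions in a plane, as in \cite{DKKZ20}.

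\begin{lemma}\label{lem:gap}
There is an $m$ such that, for all $L\ge m$ and $\gamma>0$, some $G\in\cF_m(\cG)$ on $\R^{2K}\times\R^{2K}$ has the form
\[
G=G_0(\xi)+G_1+G_2,\qquad G_1=\Low\,G,\quad\|G_1\|\le\gamma,\quad\|G_2\|=1,
\]
where $G_2$ has only degrees above $L$ in $z$. If $n=1$, the subspaces of $G$ are orthogonal.
\end{lemma}

\begin{proof}
Let $v_s=(\cos\frac{\pi s}{2n},\sin\frac{\pi s}{2n})$ for $s=1,\dots,2n$, and choose $m$ with $2n\cos^m\frac{\pi}{2n}\le\frac12$. Trigonometric polynomials of degree below $n$ form a space of dimension $2n-1$. So there is a unit vector $c\in\R^{2n}$ for which $w_l=\|\sum_sc_sv_s^{\otimes l}\|^2$ vanishes for all $l<n$. We also have $w_l\le2n$ for all $l$, and $w_l\ge1/2$ for $l\ge m$.

Let $J$ be a large integer. Since Definition~\ref{def:anneal} fails, there are $g\in\cG$ and $\Sigma_0$ such that $h=\rP_{\ge n}g$ satisfies $\NS_h(2^{-J}\Sigma_0)>\frac12\NS_h(\Sigma_0)$. By telescoping, some $\Sigma=2^{-j}\Sigma_0$ with $j<J$ satisfies
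\[
\NS_h(\Sigma)>0,\qquad\NS_h(\Sigma)-\NS_h(\Sigma/2)\le\NS_h(\Sigma)/J .
\]
For $\xi,z\in\R^K$, let $\bar g(\xi,z)=g((I-\Sigma)^{1/2}\xi+\Sigma^{1/2}z)$. Let $\bar g_{l,j}$ be its part of total degree $l$ and degree $j$ in $z$, and put $e_j=\sum_{l\ge n}\|\bar g_{l,j}\|^2$. Lemma~\ref{lem:ns}(b), for the noise matrix $\mathrm{diag}(0,tI)$, gives $\NS_h(t\Sigma)=\sum_j(1-(1-t)^j)e_j$. Therefore
\[
2^{-L}\sum_{j=1}^Le_j\le\sum_{j\ge1}2^{-j}e_j\le\frac1J\sum_{j\ge1}e_j .
\]
For large $J$, this yields $\sum_{j>L}e_j>0$ and $\sum_{j=1}^Le_j\le\frac{\gamma^2}{4n}\sum_{j>L}e_j$.

Now let $\xi,z$ be standard Gaussian $K\times2$ matrices, and set $G=\sum_sc_s\,\bar g(\xi v_s,zv_s)$. This is a network with link $g$ whose weight matrices satisfy $W_s^\top W_{s'}=(v_s\cdot v_{s'})I$. So it is $m$-incoherent, and its subspaces are orthogonal if $n=1$. By \eqref{eq:mehler}, its part of total degree $l$ and degree $j$ in $z$ has squared norm $w_l\|\bar g_{l,j}\|^2$. Hence $\|G_1\|^2\le2n\sum_{j=1}^Le_j$. Since $j>L$ forces $l\ge m$, also $\|G_2\|^2\ge\frac12\sum_{j>L}e_j$. Rescaling $G$ completes the proof.
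\end{proof}

\subsection{Label Transformations and Proof of Proposition~\ref{prop:instance}}

A nonlinear function of $G_2$ may still have a large low-degree part. Width removes it. Take $q$ independent copies $(\xi_l,z_l)$, let $\xi,z$ now denote their concatenations, and define
\[
S_q=q^{-1/2}\sum_{l=1}^qG_2(\xi_l,z_l).
\]

\begin{lemma}\label{lem:pool}
For every bounded continuous $\phi:\R\to\R$, $\|\Low\,\phi(S_q)\|\to0$ as $q\to\infty$.
\end{lemma}

\begin{proof}
Consider first $\phi(s)=e^{\mathrm its}$. Put $U=tG_2/\sqrt q$. The squared norms of the parts of $e^{\mathrm iU}$ of each degree in $z$ sum to $1$, so they are the law of a random integer $J$. The function $\phi(S_q)$ is a product of $q$ independent copies of $e^{\mathrm iU}$. Hence, for independent copies $J_l$ of $J$,
\[
\|\Low\,\phi(S_q)\|^2=\pr\Big[1\le\sum_lJ_l\le L\Big]\le q\,\pr[1\le J\le L]=q\,\|\Low\,e^{\mathrm iU}\|^2 .
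\]
Since $\Low(1+\mathrm iU)=0$, this is at most
\[
q\,\E|e^{\mathrm iU}-1-\mathrm iU|^2\le\E\min\big(4t^2G_2^2,\;t^4G_2^4/q\big),
\]
which tends to $0$ by dominated convergence.

A general $\phi$ agrees on $[-R,R]$ with a continuous periodic function bounded by $\|\phi\|_\infty$, and that function is a uniform limit of trigonometric polynomials. Since $\E S_q^2=1$, the replacement changes $\phi(S_q)$ by at most $2\|\phi\|_\infty/R$ in norm, uniformly in $q$. Let $R\to\infty$.
\end{proof}

It remains to make the low-degree part vanish exactly. We do this by $L_1$--$L_\infty$ duality, in the spirit of \cite{DKPZ21}.

\begin{proof}[Proof of Proposition~\ref{prop:instance}]
Let $f=q^{-1/2}\sum_lG(\xi_l,z_l)\in\cF_m(\cG)$. Then $f=f_0(\xi)+f_1+S_q$, where $\|f_1\|=\|G_1\|\le\gamma$.

Choose a finite set $\cY\subset\R$, a number $\beta>0$, and continuous functions $\pi_a:\R\to[\beta,1]$, $a\in\cY$, that sum to $1$ and satisfy
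\[
\E_{s\sim\cN(0,1)}\sum_a\pi_a(s)(a-s)^2<\gamma^2 .
\]
For example, clip $s$, round it randomly to a fine grid, and mix in a little of the uniform distribution. The variables $S_q$ converge in law to $\cN(0,1)$ and have second moment $1$, so their squares are uniformly integrable. Hence $\E\sum_a\pi_a(S_q)(a-S_q)^2$ converges to the left side above.

Let $\ell_a=\Low\,\pi_a(S_q)$ and $\iota=\max_a\|\ell_a\|^{1/2}$. By Lemma~\ref{lem:pool}, $\iota\to0$. Let $\mathcal E$ be the set of $\xi$ such that $\|\ell_a(\xi,\cdot)\|\le\iota$ for all $a$. By Markov's inequality, $\pr[\xi\notin\mathcal E]\le|\cY|\iota^2$.

By hypercontractivity, $\|P\|_{L_2}\le3^L\|P\|_{L_1}$ for Gaussian polynomials $P$ of degree at most $L$, in any dimension (see \cite{OD14}). Consider the subspace of $L_1$ formed by the functions $P(\xi,z)$ that are polynomials of degree at most $L$ in $z$. On it, the functional $P\mapsto\E[\mathbf 1_{\mathcal E}\ell_aP]$ has norm at most $3^L\iota$. By the Hahn--Banach theorem, it is represented by a function $u_a$ with $\|u_a\|_\infty\le3^L\iota$. Thus $\Low\,u_a=\mathbf 1_{\mathcal E}\ell_a$. Since $\sum_a\ell_a=0$, we may subtract from each $u_a$ the average over $a$. Then $\sum_au_a=0$ and $\|u_a\|_\infty\le2\cdot3^L\iota$.

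Define $\tilde\pi_a=\pi_a(S_q)-u_a$ on $\mathcal E$, and $\tilde\pi_a=1/|\cY|$ elsewhere. For large $q$ these are probabilities, and $\Low\,\tilde\pi_a=0$. Draw $Y$ from them. We have $\|u_a\|_\infty\to0$ and $\pr[\xi\notin\mathcal E]\to0$, so uniform integrability gives $\E(Y-S_q)^2\le\gamma^2$ for large $q$. Fix such a $q$, and take a bounded $\phi_0$ with $\|\phi_0-f_0\|\le\gamma$. The triangle inequality gives $\E(y-f)^2\le9\gamma^2$. Finally, $\E[S_q\mid\xi]=0$ and $\|S_q\|=1$, so $Y-\E[Y\mid\xi]$ has norm at least $1-\gamma$.
\end{proof}

\section{Which Links Are Annealable}\label{sec:examples}

Call a link \emph{degenerate} if it is the sum of a polynomial and a function that is invariant along some direction. For $K=1$, the degenerate links are the polynomials. A finite union of annealable families is annealable, by Lemma~\ref{lem:ns}(a).

\begin{proposition}\label{prop:yes}
The following families are annealable.
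\begin{enumerate}
\item[(a)] Any $L_2$-compact family without degenerate members such that either $\sup_g\|\nabla g\|<\infty$, or all members take values in one finite set and have level sets of uniformly bounded Gaussian surface area.
\item[(b)] Any single link that has a square-integrable weak gradient, or is finite-valued with level sets of finite Gaussian surface area.
\item[(c)] Any single monotone $\sigma:\R\to\R$ with $\E|\sigma|^{2+\zeta}<\infty$ for some $\zeta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $n$, and write $h=\rP_{\ge n}g$ and $s=\|\Sigma\|_{\op}$. It suffices to show that $\NS_h(\Sigma)=\Theta(s)$ in the first case and $\NS_h(\Sigma)=\Theta(\sqrt s)$ in the second, uniformly in $g$ and $\Sigma$. For a top eigenvector $v$ we have $svv^\top\preceq\Sigma\preceq sI$. The quantity $\NS_h(vv^\top)$ is continuous in $(g,v)$ by \eqref{eq:ns}, and it vanishes only if $h$ is invariant along $v$. By compactness it is at least some $\chi_n>0$.

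In the first case, \eqref{eq:ns} and Lemma~\ref{lem:ns}(c) give $\chi_ns\le\NS_h(svv^\top)\le\NS_h(\Sigma)\le s\|\nabla g\|^2$.

In the second case, $\NS_g(\Sigma)$ is within constant factors of $\pr[g(x)\ne g(\tilde x)]$. A set of Gaussian surface area $\Gamma$ has noise sensitivity $O(\Gamma\sqrt s)$ at $\Sigma=sI$ \cite[Corollary 14]{KOS08}, which gives the upper bound. For the lower bound we use the rotation argument of \cite{KO12}. Rotate the coordinate $v\cdot x$ into an independent copy in $\lceil2/\sqrt s\rceil$ equal steps. Each step is an augmentation with noise matrix at most $svv^\top$. A union bound over the steps gives $\NS_g(svv^\top)=\Omega(\chi_1\sqrt s)$. The degrees below $n$ contribute at most $ns\|g\|^2$ to this quantity. So $\NS_h(\Sigma)=\Omega(\sqrt s)$ for small $s$, and then for all $s\le1$ by monotonicity.

(b) The directions along which a function is invariant form a subspace, and Lemma~\ref{lem:ns}(b) lets us restrict to its complement. Restrict $h$ in this way in the first case, and $g$ in the second. Constant functions are trivial, and otherwise the argument of (a) applies.

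(c) Assume that $\sigma$ is nondecreasing and that $h=\rP_{\ge n}\sigma\neq0$. By \eqref{eq:ns}, $\NS_h(s)\ge s\|h\|^2$. Hence $\NS_\sigma(s)\le\NS_h(s)+ns\|\sigma\|^2=O(\NS_h(s))$.

Let $M=s^{-1/2}$, and let $\bar\sigma$ be $\sigma$ with its argument clipped to $[-M,M]$. By H\"older's inequality, $\|\sigma-\bar\sigma\|=o(\sqrt s)$ as $s\to0$. The derivative of a bivariate normal orthant probability in the correlation is the density \cite{Pla54}. Writing $\bar\sigma$ as a mixture of thresholds, we get for every $s'\in[0,1]$
\[
\NS_{\bar\sigma}(s')=\int_0^{s'}\!\!\iint\varphi_u(t,t')\,d\bar\sigma(t)\,d\bar\sigma(t')\,du,\qquad
\varphi_u(t,t')=\frac{\exp\big(-\frac{(t+t')^2}{4(2-u)}-\frac{(t-t')^2}{4u}\big)}{2\pi\sqrt{u(2-u)}} .
\]
For $|t|,|t'|\le M$ and $u\le s$, we have $\varphi_{\theta u}\le\theta^{-1/2}e^{M^2u}\varphi_u\le e\,\theta^{-1/2}\varphi_u$. Substituting $u\mapsto\theta u$ gives $\NS_{\bar\sigma}(\theta s)\le e\sqrt\theta\,\NS_{\bar\sigma}(s)$. This inequality is a form of \cite[Proposition 4.5]{ZWDD25}. By the seminorm property,
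\[
\sqrt{\NS_h(\theta s)}\le\sqrt{\NS_\sigma(\theta s)}\le2\theta^{1/4}\sqrt{\NS_\sigma(s)}+o(\sqrt s)\le\big(O(\theta^{1/4})+o(1)\big)\sqrt{\NS_h(s)} .
\]
So some $\theta$ works for all $s$ up to some $s_0>0$. By monotonicity, $\theta s_0$ works for all $s\le1$.
\end{proof}

\begin{proposition}\label{prop:no}
Definition~\ref{def:anneal} fails with $n=1$ for the family $\{\max(0,z-t):t\in\R\}$, and for some single monotone $\sigma\in L_2$. It fails with $n=2$ for the family of monotone $1$-Lipschitz activations.
\end{proposition}

\begin{proof}
If univariate functions of norm $1$ tend weakly to $0$, then by \eqref{eq:ns} their noise sensitivity at any fixed $s>0$ tends to $1$. This applies to normalized ReLUs as $t\to\infty$, since their supports have vanishing measure. It also applies to the normalized $\rP_{\ge2}\sigma_w$ as $w\to\infty$, where $\sigma_w(z)=(z+\sin(wz)/w)/2$ is monotone and $1$-Lipschitz.

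For the single activation, take $\sigma=\sum_{j\ge1}10^{-j}\phi_j$, where $\phi_j$ is $\mathbf 1\{z>t_j\}$ scaled to have norm $1$. Given $t_1,\dots,t_{j-1}$, choose $s_j>0$ so that the sum of the first $j-1$ terms has $\sqrt{\NS(s_j)}\le10^{-j-2}$. Then choose $t_j$ so that $\sqrt{\NS_{\phi_j}(s_j/j)}\ge0.99$. The later terms have total norm at most $10^{-j}/9$. Hence $\NS_\sigma(s_j/j)/\NS_\sigma(s_j)\ge(0.86/1.13)^2>1/2$ for every $j$.
\end{proof}

\section{Conclusions and Open Problems}

For incoherent additive multi-index models, the response of the links to decreasing noise injection decides robust learnability in the SQ model: there is either an approximation scheme or no constant factor at all. Three questions remain. The first is whether the learner can be made proper, with the same width as the comparator. The second concerns components that share directions, as in a deep network with a common first layer, where the maps $Q_i$ no longer exist. The third is whether the hardness for families that are not annealable can be based on a standard cryptographic assumption.

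\end{document}
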